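\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Pathwise Construction of the\\ Continuous Time GARCH$(p,q)$ Process with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Nie's existence, uniqueness and regularity theorem for the variance equation of the continuous time GARCH process with delay. An explicit product over the jumps of the driving L\'evy process defines a norm in which the equation is a contraction on every sample path. The solution is then a geometric series, and its moments are bounded using independence of increments. No martingale estimate or Gronwall inequality is needed.

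The proof applies to all finite signed delay measures. Existence and uniqueness need no moment assumption. On bounded intervals, the supremum of the solution has a finite moment of order $\alpha>0$ whenever the supremum of the initial segment does and the noise has a finite moment of order $2\alpha$. For Nie's choice of delay measures we also recover the differential representation, and the positive lower bound when mean reversion dominates the delayed drift and the initial segment obeys that bound.
\end{abstract}

\noindent\textbf{MSC:} 60G51, 60H20, 62M10.\\
\textbf{Keywords:} L\'evy process; COGARCH process; delay equation; stochastic exponential; weighted norm.

\section{Introduction}

In the ARCH and GARCH models of Engle \cite{Engle} and Bollerslev \cite{Bollerslev}, one noise sequence drives both the returns of an asset and their conditional variance. Nelson's diffusion limit \cite{Nelson} carries the model to continuous time at the price of a second source of noise. The COGARCH process of Kl\"uppelberg, Lindner and Maller \cite{KLM} keeps a single source, a L\'evy process $L$, whose squared jumps feed the variance.

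Higher order lags can be added through a state space equation, as in Brockwell, Chadraa and Lindner \cite{BCL}, or through an explicit delay. The second approach was developed by Lorenz, by Tran, and by Dunsmuir, Goldys and Tran; references are given in \cite[Section 1]{Nie}. It leads to the CDGARCH$(p,q)$ variance equation
\[
X_t=\theta_t+\int_{[-p,0]}\int_u^{t+u}X_s\,ds\,\mu(du)
+\int_{[-q,0]}\int_{(u,t+u]}X_{s-}\,d[L,L]_s\,\nu(du).
\]
The theorem on which Nie's study of this equation rests is \cite[Theorem 4.3]{Nie}. It assumes that $L$ has four moments and that the adapted initial segment has a square integrable supremum. It concludes that there is a unique solution with square integrable running supremum, and that the moments of order at most two are c\`adl\`ag in time.

The proof in \cite{Nie} compensates $[L,L]$ and estimates the martingale part by Doob's inequality and the It\^o isometry. It then runs a Picard iteration in a space of square integrable processes and obtains uniqueness from Gronwall's inequality. The general theory of delay equations with jumps in Ba\~nos et al.\ \cite[Theorem 2.10]{Banos} follows the same scheme with Kunita's inequality. Two other general tools do not directly give the required second moment. Protter's theorem on functional Lipschitz equations \cite[Theorem V.7]{Protter} contains no moment bound. The stochastic Gronwall bounds for random integrators in \cite[Table 1]{Geiss} concern orders below one and involve exponential moments of the integrator. L\'evy driven functional equations are also treated in the thesis \cite{NieThesis}, whose proofs we have not examined.

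Our proof uses instead that $[L,L]$ is increasing. We write down an increasing product $G$ over the jumps of $L$ and make two observations.
\begin{enumerate}
\item On each path, the integral operator in the equation has norm at most $1/2$ for the norm $\sup_t|z_t|/G_t$. This gives existence, uniqueness and the bound $\sup_{t\le T}|X_t|\le 2\sup_{s\le T}|\theta_s|G_T/G_s$.
\item The ratio $G_T/G_s$ is independent of the past at time $s$. As a result, the moments of this bound can be estimated as if $\theta$ and $G$ were independent.
\end{enumerate}
The second point matters because the initial segment may depend on the noise that enters the delay term, so that H\"older's inequality would lose integrability. The only probabilistic inputs are independence of increments and standard moment formulas for the jumps of $L$.

Weighting the supremum norm to obtain a contraction is Bielecki's idea \cite{Bielecki}; see also \cite{BP}. Our weight is a Dol\'eans-Dade exponential \cite{DD}. Such products are classical for Stieltjes--Volterra equations \cite{Reneke,GJ} and serve as weights for backward equations in \cite{CE}. The moments of $G$ are computed like those of the auxiliary process in \cite{KLM}. What we add is the combination of this weight with the elementary maximal inequality in Lemma \ref{lem:max}, which replaces the stochastic calculus.

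Section \ref{sec:model} specifies the model and Section \ref{sec:prelim} introduces the weight. Section \ref{sec:solution} states the results, and Section \ref{sec:proofs} proves them. The proof of Nie's theorem is contained in Section \ref{sec:proofmain}. We do not revisit the long time results of \cite[Section 5]{Nie}.

\section{The CDGARCH Model}\label{sec:model}

Fix $p,q\ge0$ and put $r:=p\vee q$. Let $(\Omega,\cF,(\cF_t)_{t\ge-r},\mathbb P)$ satisfy the usual conditions. Let $(L_t)_{t\ge-r}$ be a L\'evy process for this filtration with $L_{-r}=0$, and write $S:=[L,L]$. Let $\mu$ and $\nu$ be finite signed Borel measures on $[-p,0]$ and $[-q,0]$, with total variations $\norm\mu$ and $\norm\nu$.

For a c\`adl\`ag path $z$ on $[-r,\infty)$, set $(\cR z)_t:=0$ when $t\le0$, and
\begin{equation}\label{eq:R}
(\cR z)_t:=\int_{[-p,0]}\int_u^{t+u}z_s\,ds\,\mu(du)
+\int_{[-q,0]}\int_{(u,t+u]}z_{s-}\,dS_s\,\nu(du),\qquad t\ge0.
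\end{equation}
The $dS$ integrals are Lebesgue--Stieltjes integrals. For adapted c\`adl\`ag $z$ they agree with the stochastic integrals \cite[Theorem II.17]{Protter}. Given an adapted c\`adl\`ag process $\theta$, the variance equation is
\begin{equation}\label{eq:X}
X_t=\theta_t+(\cR X)_t,\qquad t\ge-r.
\end{equation}
It includes the initial condition $X=\theta$ on $[-r,0]$. When $X\ge0$, the log price is $Y_t=Y_0+\int_0^t\sqrt{X_{s-}}\,dL_s$.

The parameters chosen in \cite{Nie} are
\begin{equation}\label{eq:par}
\theta_t=\Phi_{t\wedge0}+\eta\,(t\vee0),\qquad
\mu(du)=f_\mu(u)\,du-c_\mu\delta_0(du),\qquad
\nu(du)=f_\nu(u)\,du+c_\nu\delta_0(du).
\end{equation}
Here $\Phi$ is an adapted c\`adl\`ag process on $[-r,0]$, the constants $\eta,c_\mu,c_\nu$ are positive, and $f_\mu,f_\nu$ are nonnegative continuous functions on $[-p,0]$ and $[-q,0]$. We assume \eqref{eq:par} only where we say so.

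\section{Preliminaries}\label{sec:prelim}

\subsection{Driving L\'evy process}

Let $\sigma_L^2\ge0$ be the Gaussian coefficient of $L$ and $\Pi_L$ its L\'evy measure. After discarding a null set, we have on every path
\[
S_t=\sigma_L^2(t+r)+\sum_{-r<s\le t}(\Delta L_s)^2<\infty.
\]
We use two textbook facts. First, for $\gamma>0$, $\E|L_1|^\gamma<\infty$ if and only if $\int_{|z|>1}|z|^\gamma\,\Pi_L(dz)<\infty$ \cite[Theorem 25.3]{Sato}. Second, the jumps of $L$ form a Poisson random measure, so for Borel $h\ge0$ with $h(0)=0$,
\begin{equation}\label{eq:campbell}
\E\exp\Big(\sum_{-r<s\le t}h(\Delta L_s)\Big)
=\exp\Big((t+r)\int(e^{h(z)}-1)\,\Pi_L(dz)\Big).
\end{equation}
This is Campbell's formula \cite[Section 3.2]{Kingman}. For simple $h$ it is the generating function of independent Poisson variables, and it extends by monotone convergence.

\subsection{The weight}

Put $a:=\norm\mu+\sigma_L^2\norm\nu$, and for $t\ge-r$ define
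\[
A_t:=\norm\mu(t+r)+\norm\nu S_t,\qquad
G_t:=e^{2a(t+r)}\prod_{-r<s\le t}\big(1+2\norm\nu(\Delta L_s)^2\big).
\]
The process $G$ is c\`adl\`ag and nondecreasing, with $1\le G\le e^{2A}$. For $s\le t$, the ratio $G_t/G_s$ depends only on the jumps of $L$ in $(s,t]$, so it is independent of $\cF_s$.

For $\alpha>0$, formula \eqref{eq:campbell} with $h(z)=\alpha\log(1+2\norm\nu z^2)$ gives
\begin{equation}\label{eq:psi}
\E G_t^\alpha=e^{(t+r)\psi(\alpha)},\qquad
\psi(\alpha):=2a\alpha+\int\big((1+2\norm\nu z^2)^\alpha-1\big)\,\Pi_L(dz).
\end{equation}
The integrand is $O(z^2)$ at zero and $O(|z|^{2\alpha})$ at infinity. Hence $\psi(\alpha)<\infty$ whenever $\E|L_1|^{2\alpha}<\infty$. With $\kappa_2:=\sigma_L^2+\int z^2\,\Pi_L(dz)$ and $\kappa_4:=\int z^4\,\Pi_L(dz)$, we have
\[
\psi(2)=4\big(\norm\mu+\kappa_2\norm\nu+\kappa_4\norm\nu^2\big).
\]

\section{The solution process}\label{sec:solution}

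\subsection{Existence, uniqueness and regularity}

Write $Z_t^*:=\sup_{-r\le s\le t}|Z_s|$ and $\norm Z_t:=(\E(Z_t^*)^2)^{1/2}$. Let $\cS^2$ be the class of c\`adl\`ag processes with $\norm Z_t<\infty$ for all $t$. We use the convention $0^0=1$.

\begin{definition}[{\cite[Definition 4.2]{Nie}}]
A \emph{strong solution} is an adapted process in $\cS^2$ that satisfies \eqref{eq:X}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $L$ be any L\'evy process, $\mu$ and $\nu$ any finite signed measures, and $\theta$ any adapted c\`adl\`ag process, as in Section \ref{sec:model}.
\begin{enumerate}
\item[(a)] For each $\omega$, equation \eqref{eq:X} has exactly one c\`adl\`ag solution, namely $X=\sum_{n\ge0}\cR^n\theta$. The series converges locally uniformly, $X$ is adapted, and
\begin{equation}\label{eq:pathbound}
X_T^*\le2\sup_{-r\le s\le T}|\theta_s|\,\frac{G_T}{G_s},\qquad T\ge0.
\end{equation}
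\item[(b)] Let $\alpha>0$. Suppose that $\E|L_1|^{2\alpha}<\infty$ and that $\E(\theta_T^*)^\alpha<\infty$ for all $T$. Then
\begin{equation}\label{eq:mombound}
\E(X_T^*)^\alpha\le2^\alpha e^{(T+r)\psi(\alpha)}\,\E(\theta_T^*)^\alpha<\infty,\qquad T\ge0,
\end{equation}
and $t\mapsto\E|X_t|^\beta$ is finite and c\`adl\`ag for every $\beta\in[0,\alpha]$.
\end{enumerate}
\end{theorem}

The case $\alpha=2$ is Nie's theorem, now with an explicit bound.

\begin{corollary}[{\cite[Theorem 4.3]{Nie}}]\label{cor:nie}
Assume \eqref{eq:par}, $\norm\Phi_0<\infty$ and $\E L_1^4<\infty$.
\begin{enumerate}
\item[(a)] There is a strong solution $X$ with initial condition $\Phi$, unique up to indistinguishability. For $T\ge0$,
\[
\norm X_T\le2\big(\norm\Phi_0+\eta T\big)
\exp\Big(2(T+r)\big(\norm\mu+\kappa_2\norm\nu+\kappa_4\norm\nu^2\big)\Big).
\]
\item[(b)] For every $\beta\in[0,2]$, the function $t\mapsto\E|X_t|^\beta$ is finite and c\`adl\`ag.
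\end{enumerate}
\end{corollary}

\begin{remark}
The further assumptions of \cite{Nie}, that $L$ is centered and that $\Phi$ is adapted to the natural filtration of $L$, are not needed. Uniqueness holds among all c\`adl\`ag processes, whether or not they are adapted or integrable.
\end{remark}

\begin{remark}
The weight $e^{2A}$ would also give a pathwise contraction, but it need not have any finite moment. The product $G$ charges $1+2x$ rather than $e^{2x}$ for a jump of $A$ of size $x$. This is why four moments of $L$ suffice in Corollary \ref{cor:nie}.
\end{remark}

\subsection{Representations and positivity}

The next two theorems recover \cite[Theorems 4.5 and 4.10]{Nie}. They are not used in the proof of Theorem \ref{thm:main}, and they need no moment assumption.

Assume \eqref{eq:par}, and set $f_\mu$ and $f_\nu$ to zero outside $(-p,0]$ and $(-q,0]$. For $t\ge0$ define the kernels
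\[
F_\mu(t,s):=\int_{s-t}^sf_\mu(u)\,du,\qquad F_\nu(t,s):=\int_{s-t}^sf_\nu(u)\,du,
\]
and for a c\`adl\`ag path $z$ put
\begin{align*}
\Xi(z)_t&:=\int_{-p}^tF_\mu(t,s)z_s\,ds+\int_{(-q,t]}F_\nu(t,s)z_{s-}\,dS_s,\\
\xi(z)_t&:=\int_{t-p}^tf_\mu(s-t)z_s\,ds+\int_{(t-q,t]}f_\nu(s-t)z_{s-}\,dS_s.
\end{align*}

\begin{theorem}\label{thm:rep}
Under \eqref{eq:par}, the solution satisfies
\[
X_t=X_0+\int_0^t(\eta-c_\mu X_s)\,ds+c_\nu\int_{(0,t]}X_{s-}\,dS_s+\Xi(X)_t,\qquad t\ge0,
\]
and $\Xi(X)_t=\int_0^t\xi(X)_v\,dv$. Thus, on $[0,\infty)$, $X$ is a semimartingale of locally finite variation with
\begin{equation}\label{eq:sfde}
dX_t=\big(\eta-c_\mu X_t+\xi(X)_t\big)\,dt+c_\nu X_{t-}\,dS_t.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:pos}
Assume \eqref{eq:par}, and let $x\ge0$ satisfy $(c_\mu-\norm{f_\mu}_{L^1})x\le\eta$. If $\Phi\ge x$ on $[-r,0]$, then $X\ge x$ on $[-r,\infty)$. One may always take $x=0$, and if $c_\mu>\norm{f_\mu}_{L^1}$ one may take $x=\eta/(c_\mu-\norm{f_\mu}_{L^1})$.
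\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Existence and uniqueness of the solution}\label{sec:proofmain}

For fixed $\omega$ and $T\ge0$, give the c\`adl\`ag functions on $[-r,T]$ the norm
\[
|z|_{G,T}:=\sup_{-r\le t\le T}|z_t|/G_t.
\]
Since $1\le G\le G_T$ on this interval, the norm is equivalent to the supremum norm and hence complete.

The operator $\cR$ maps c\`adl\`ag paths to c\`adl\`ag paths, and adapted c\`adl\`ag processes to adapted ones. Indeed, each inner integral in \eqref{eq:R} has the form $P_{t+u}-P_u$, where $P$ is c\`adl\`ag, and is adapted when $z$ is. Dominated convergence and Fubini's theorem carry these properties through the integration in $u\le0$.

\begin{lemma}\label{lem:contr}
For every c\`adl\`ag $z$ and $-r\le t\le T$,
\begin{equation}\label{eq:contr}
|(\cR z)_t|\le\int_{(-r,t]}|z_{s-}|\,dA_s\le\tfrac12\,G_t\,|z|_{G,T}.
\end{equation}
In particular, $|\cR z|_{G,T}\le\frac12|z|_{G,T}$.
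\end{lemma}

\begin{proof}
The first inequality holds because every interval $(u,t+u]$ in \eqref{eq:R} lies in $(-r,t]$.

For the second, $e^y\ge1+y$ and $\prod(1+y_i)\ge1+\sum y_i$ for nonnegative $y,y_i$. Hence $G_{s'}/G_s\ge1+2(A_{s'}-A_s)$ for $s<s'$, that is,
\[
2G_s(A_{s'}-A_s)\le G_{s'}-G_s.
\]
Sum this over a partition of $[-r,t]$ and let the mesh tend to zero. Bounded convergence gives $2\int_{(-r,t]}G_{s-}\,dA_s\le G_t$. Finally, $|z_{s-}|\le G_{s-}|z|_{G,T}$.
\end{proof}

\begin{lemma}\label{lem:max}
For every adapted c\`adl\`ag $\theta$, every $\alpha>0$ and every $T\ge0$,
\[
\E\sup_{-r\le s\le T}\Big(|\theta_s|\frac{G_T}{G_s}\Big)^\alpha\le\E(\theta_T^*)^\alpha\cdot\E G_T^\alpha.
\]
\end{lemma}

\begin{proof}
Take $-r=s_0<\dots<s_n=T$. Put $w_k:=(G_T/G_{s_k})^\alpha$, and define $d_k\ge0$ by $d_0+\dots+d_k=(\theta^*_{s_k})^\alpha$. The $w_k$ are nonincreasing in $k$, so for every $j$,
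\[
|\theta_{s_j}|^\alpha w_j\le\sum_{k\le j}d_kw_j\le\sum_{k=0}^nd_kw_k.
\]
Now $d_k$ is $\cF_{s_k}$-measurable, while $w_k$ is independent of $\cF_{s_k}$ and at most $G_T^\alpha$. Therefore
\[
\E\max_j|\theta_{s_j}|^\alpha w_j\le\sum_{k=0}^n\E d_k\,\E w_k\le\E(\theta_T^*)^\alpha\cdot\E G_T^\alpha.
\]
Let the partitions increase to a dense set, and use right continuity and monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Fix $\omega$ and $T$. By Lemma \ref{lem:contr}, $I-\cR$ has the inverse $\sum_{n\ge0}\cR^n$, whose norm is at most $2$. So $X=\sum_n\cR^n\theta$ converges uniformly on $[-r,T]$ and is the only c\`adl\`ag solution there. The terms of the series are adapted and do not depend on $T$, so $X$ is an adapted solution on $[-r,\infty)$. Moreover,
\[
X_T^*\le G_T|X|_{G,T}\le2G_T|\theta|_{G,T},
\]
which is \eqref{eq:pathbound}.

(b) Raise \eqref{eq:pathbound} to the power $\alpha$, and apply Lemma \ref{lem:max} and \eqref{eq:psi}. This gives \eqref{eq:mombound}. For $\beta\in[0,\alpha]$ and $t\le T$, the c\`adl\`ag process $|X_t|^\beta$ is bounded by the integrable variable $1+(X_T^*)^\alpha$. Its expectation is therefore finite, and c\`adl\`ag by dominated convergence.
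\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nie}]
Apply Theorem \ref{thm:main} with $\alpha=2$, using $\theta_T^*\le\Phi_0^*+\eta T$. By right continuity, any other strong solution satisfies \eqref{eq:X} for all $t$ outside a single null set. It equals $X$ there by Theorem \ref{thm:main}(a).
\end{proof}

\subsection{Properties of the solution}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
The atoms of $\mu$ and $\nu$ contribute $-c_\mu\int_0^tX_s\,ds+c_\nu\int_{(0,t]}X_{s-}\,dS_s$ to $(\cR X)_t$. For the densities, note that $u<s\le t+u$ is equivalent to $s-t\le u<s$, and that $F_\nu(t,s)=\int_0^tf_\nu(s-v)\,dv$. All integrands are bounded on the compact sets involved, so two applications of Fubini's theorem give
\[
\int_{-q}^0f_\nu(u)\int_{(u,t+u]}X_{s-}\,dS_s\,du
=\int_{(-q,t]}F_\nu(t,s)X_{s-}\,dS_s
=\int_0^t\int_{(v-q,v]}f_\nu(s-v)X_{s-}\,dS_s\,dv.
\]
The same identities hold with $p$, $f_\mu$, $F_\mu$ and $ds$ in place of $q$, $f_\nu$, $F_\nu$ and $dS_s$. Adding them proves both representations. Since $\xi(X)$ is locally bounded, the adapted process $X$ has locally finite variation on $[0,\infty)$.
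\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $D:=(x-X)^+$, so that $D=0$ on $[-r,0]$ and $X\ge x-D$. The map $\xi$ is linear and preserves order, and it sends the constant path $x$ to a function that is at least $x\norm{f_\mu}_{L^1}$. Hence
\[
\eta-c_\mu x+\xi(X)_s\ge-\xi(D)_s,\qquad X_{s-}\ge-D_{s-}.
\]
Integrating \eqref{eq:sfde} with the factor $e^{c_\mu t}$ gives, for $t\ge0$,
\begin{align*}
X_t-x&=e^{-c_\mu t}(X_0-x)+\int_0^te^{-c_\mu(t-s)}\big(\eta-c_\mu x+\xi(X)_s\big)\,ds
+c_\nu\int_{(0,t]}e^{-c_\mu(t-s)}X_{s-}\,dS_s\\
&\ge-\Xi(D)_t-c_\nu\int_{(0,t]}D_{s-}\,dS_s.
\end{align*}
Since $F_\mu\le\norm\mu$ and $F_\nu+c_\nu\le\norm\nu$, it follows that $D_t\le\int_{(-r,t]}D_{s-}\,dA_s$. The second inequality in \eqref{eq:contr} now gives $|D|_{G,T}\le\frac12|D|_{G,T}$ for every $T$. Thus $D=0$.
\end{proof}

\end{document}
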